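# On Causal Discovery with $k$ Blocks of Equal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear structural equation model on $p$ variables is determined by its covariance matrix when all errors have the same variance. When the variances are unrestricted, $p!$ models can share one covariance matrix. We ask how many can do so when the variables fall into $k$ known blocks, with one unknown error variance per block. The sharp bound is $k!$, whatever the value of $p$ and without faithfulness. A variance-ordering algorithm lists all these models in $O(k!\,p^3)$ operations, and its sample size requirement does not depend on $k$. Under the exponential time hypothesis, a running time of $(k!)^{\Omega(1)}$ is unavoidable, even when the model is unique.

## 1. Introduction

A linear structural equation model writes each coordinate of a random vector $X=(X_1,\dots,X_p)$ as a linear combination of its direct causes plus an independent error. Causal discovery seeks these equations from the distribution of $X$. For Gaussian data this needs a further assumption, since each of the $p!$ orderings of the variables yields a model that fits exactly. Peters and Bühlmann (2014) and Loh and Bühlmann (2014) showed that only one model remains if the error variances are equal, or known up to a common factor. Chen, Drton and Wang (2019) traced this to an ordering of conditional variances and obtained a fast top-down algorithm.

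Suppose now that the variables are of $k$ kinds, such as transcripts, proteins and metabolites, each measured in its own units. Equal variances may be plausible within a kind, while the ratios between kinds are unknown. How many causal models can then fit the same distribution, and can they be found?

This note shows that there are at most $k!$. The observation behind the bound is that a top-down procedure needs to make a choice only when it meets a block of variables for the first time. At that moment, the smallest conditional variance in the block reveals the block's error variance, which settles all later decisions about the block. The result is stable when variances are only nearly equal, and it gives a list estimator for low- and high-dimensional problems. In the other direction, we show that any set of permutations of the blocks can occur as the solution set, which yields the computational lower bound. If the blocks are unknown, the problem is NP-complete already for $k=2$.

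The closest work is that of Wu and Drton (2023), who introduced this model under the name partial homoscedasticity; see also Boege et al. (2024). They determined when two graphs define the same *family* of distributions and proposed a greedy search. Strieder and Drton (2024) deduced generic identifiability of certain causal effects. They also found by computer algebra a three-variable distribution, with two blocks, that has two different causal explanations. These results do not bound the number of explanations of a *given* distribution. To our knowledge, neither a bound free of $p$ nor an exact polynomial-time algorithm was available even for $k=2$. The conditions of Ghoshal and Honorio (2018) and Park and Kim (2020) also permit unequal variances, but they restrict the variance ratios in terms of the coefficients. Here the ratios between blocks are arbitrary.

## 2. Structural Equation Models and Blocks of Equal Variances

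Let $X$ be centered with positive definite covariance matrix $\Sigma$, and let $V=\{1,\dots,p\}$. A matrix $B=(\beta_{j\ell})$ defines the graph $\mathcal G(B)$ with an edge $\ell\to j$ whenever $\beta_{j\ell}\neq0$. A *representation* of $\Sigma$ is a pair $(B,\omega)$ with $\mathcal G(B)$ acyclic, $\omega\in(0,\infty)^p$ and
$$\Sigma=(I-B)^{-1}\operatorname{diag}(\omega)(I-B)^{-T}.$$
Equivalently, the errors $\varepsilon=(I-B)X$ are uncorrelated with variances $\omega_j$. This notion involves only $\Sigma$, so we take $X$ to be Gaussian in proofs.

We write $\mathrm{pa}(j)$ and $\mathrm{de}(j)$ for parents and descendants, with $j\in\mathrm{de}(j)$. A set is *ancestral* if it contains the parents of each of its members. For $j\notin A$, let
$$v(j\mid A)=\Sigma_{jj}-\Sigma_{jA}\Sigma_{AA}^{-1}\Sigma_{Aj}.$$
This conditional variance is nonincreasing in $A$. Any ordering of $V$ determines a representation by regression of each variable on its predecessors. Any representation is recovered in this way from each of its topological orderings. We measure edge strength by
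$$\zeta=\min\Big(\{1\}\cup\{\beta_{j\ell}^2\,\omega_\ell/\omega_j:\beta_{j\ell}\ne0\}\Big).$$

Fix a partition of $V$ into nonempty blocks $V_1,\dots,V_k$, and let $c(j)$ be the label of the block containing $j$. Our object of study is
$$\mathcal R(\Sigma)=\{\text{representations }(B,\omega)\text{ of }\Sigma\text{ with }\omega\text{ constant on each block}\}.$$

Given a topological ordering of a directed acyclic graph (DAG), list the blocks in the order of their first appearance. We call any permutation $\pi=(\pi_1,\dots,\pi_k)$ obtained in this way a *block order* of the graph. The blocks may be interleaved arbitrarily, with edges running between them in both directions. Every DAG has at least one block order.

## 3. Identifiability by Ordering Blocks

The following theorem reduces to that of Peters and Bühlmann for $k=1$, and to the count of orderings for $k=p$.

**Theorem 1.** *Two members of $\mathcal R(\Sigma)$ whose graphs have a block order in common are equal. Consequently,*
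$$|\mathcal R(\Sigma)|\le k!.$$
*For every $k$ and $m$, equality holds for some $\Sigma$ with $k$ blocks of size $m$. The set $\mathcal R(\Sigma)$ can be computed in $O(k!\,p^3)$ arithmetic operations.*

The proof uses two lemmas. The first adapts Lemmas 1 and 2 of Chen et al. (2019) to unequal variances.

**Lemma 1.** *Let $(B,\omega)$ be a representation, let $A$ be ancestral in $\mathcal G(B)$, and let $j\notin A$. If $\mathrm{pa}(j)\subseteq A$, then $v(j\mid A)=\omega_j$. Otherwise, $j$ has a parent $\ell$ with $A\subseteq V\setminus\mathrm{de}(\ell)$ and*
$$v(j\mid A)\ \ge\ v\big(j\mid V\setminus \mathrm{de}(\ell)\big)\ \ge\ (1+\zeta)\,\omega_j .$$

*Proof.* A node outside $A$ has no descendant in $A$. So $\varepsilon_j$ is independent of $X_A$, which gives the first claim.

For the second, let $\ell$ be the last node of $\mathrm{pa}(j)\setminus A$ in a topological ordering. Then $\mathrm{de}(\ell)$ is disjoint from $A$ and contains no other parent of $j$. Hence, when $X_j$ is expanded in the errors, $\varepsilon_j$ and $\varepsilon_\ell$ have coefficients $1$ and $\beta_{j\ell}$. Neither error enters $X_{V\setminus\mathrm{de}(\ell)}$, so the conditional variance is at least $\omega_j+\beta_{j\ell}^2\omega_\ell$. ∎

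Algorithm 1 opens the blocks one at a time and fixes a threshold for each block when it is opened. It never compares variances from different blocks.

> **Algorithm 1.** Top-down ordering for a given order of the blocks.
>
> **Input:** a criterion $f(j\mid A)$, a permutation $\pi$ of the blocks, and factors $\lambda_1,\dots,\lambda_k\ge1$.
>
> 1. Let $A$ be the empty list.
> 2. For rounds $r=1,\dots,k$:
>    - Set $T_{\pi_r}=\lambda_r\min_{j\in V_{\pi_r}}f(j\mid A)$.
>    - While some $j\in (V_{\pi_1}\cup\dots\cup V_{\pi_r})\setminus A$ passes the test $f(j\mid A)\le T_{c(j)}$, append the smallest such $j$ to $A$.
> 3. Return $A$ if it contains all nodes. Otherwise return nothing.

We state the second lemma with an error tolerance so that it also applies to estimated variances.

**Lemma 2.** *Let $\mathcal G$ be a DAG with block order $\pi$, and let $\omega\in(0,\infty)^p$ be constant on blocks. Let $0\le\delta<1$ and $\zeta>0$ be such that $\lambda=(1+\delta)/(1-\delta)$ satisfies $\lambda^2<1+\zeta$. Suppose that for every ancestral set $A$ and every $j\notin A$,*
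$$
\begin{aligned}
&(1-\delta)\,\omega_j\le f(j\mid A)\le(1+\delta)\,\omega_j &&\text{if }\mathrm{pa}(j)\subseteq A,\\
&f(j\mid A)\ge(1-\delta)(1+\zeta)\,\omega_j &&\text{otherwise.}
\end{aligned}\tag{1}
$$
*Then Algorithm 1 with all $\lambda_r=\lambda$ returns a topological ordering of $\mathcal G$.*

*Proof.* Fix a topological ordering that gives rise to $\pi$. Let $j_r$ be its first node in block $\pi_r$, and let $P_{r-1}$ be the set of predecessors of $j_r$. Put $P_k=V$. Then $P_0=\emptyset$ and $P_r\subseteq V_{\pi_1}\cup\dots\cup V_{\pi_r}$. We show by induction that nodes are appended only after their parents, and that $A\supseteq P_r$ at the end of round $r$.

At the start of round $r$, the set $A$ is ancestral, is disjoint from $V_{\pi_r}$, and contains $P_{r-1}\supseteq\mathrm{pa}(j_r)$. Let $w$ be the value of $\omega$ on $V_{\pi_r}$. By (1), the minimum that defines $T_{\pi_r}$ lies between $(1-\delta)w$ and $(1+\delta)w$. Therefore
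$$(1+\delta)w\ \le\ T_{\pi_r}\ \le\ \lambda^2(1-\delta)w\ <\ (1-\delta)(1+\zeta)w .$$
The corresponding inequalities hold for the blocks opened earlier. So, as long as $A$ is ancestral, a node of an open block passes the test exactly when its parents lie in $A$. Appending such a node keeps $A$ ancestral. The round cannot end while $P_r\setminus A$ is nonempty, because the earliest node of that set passes the test. ∎

*Proof of Theorem 1.* By Lemma 1, the criterion $f=v$ satisfies (1) with $\delta=0$ for every member of $\mathcal R(\Sigma)$. With all $\lambda_r=1$, the output of Algorithm 1 depends only on $\Sigma$ and $\pi$. By Lemma 2, it is a topological ordering for every member that has block order $\pi$. An ordering determines its representation, so there is at most one such member.

To compute $\mathcal R(\Sigma)$, run the algorithm for every $\pi$ and keep the outputs whose error variances are constant on blocks. Each run is a pivoted Cholesky factorization and takes $O(p^3)$ operations.

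For sharpness, let $\Gamma=I_k+\mathbf 1\mathbf 1^T$. Its principal minors of size $i$ equal $i+1$. Hence, in any ordering of the coordinates of $N(0,\Gamma)$,
$$\text{the $i$th variable has variance }(i+1)/i\text{ given its predecessors.}\tag{2}$$
Let $X$ consist of $m$ independent copies of $N(0,\Gamma)$, and let block $a$ contain the $a$th coordinate of each copy. Ordering every copy by the same permutation gives a member of $\mathcal R(\Sigma)$. By (2), different permutations give different $\omega$. ∎

In this example all partial correlations within a copy are positive. The $k!$ graphs are thus Markov equivalent, and the distribution is faithful to each. Neither faithfulness nor a preference for sparse graphs can lower the bound. By contrast, for $m\ge2$ every equivalence class in the sense of Wu and Drton (2023, Theorem 4.1) is a single graph.

Theorem 1 also gives conditions for uniqueness that hold for all parameter values. If every block contains a source, then every permutation is a block order, so $|\mathcal R(\Sigma)|=1$. For $k=2$, the model is identified once we know of one block that it contains a source.

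We next allow the variances to be only nearly equal within blocks. For a permutation $\pi$, put
$$M_r=\prod_{s\le r}\big(1+|V_{\pi_s}|\big),\qquad M_0=1,\qquad M=M_k\le(1+p/k)^k .$$

**Theorem 2.** *Let $\eta\ge0$. Let $(B,\omega)$ be a representation of $\Sigma$ with block order $\pi$ such that $\omega_i/\omega_j\le e^\eta$ whenever $c(i)=c(j)$. Then Algorithm 1 with $f=v$ and $\lambda_r=\exp\{\eta(2M_{r-1}-1)\}$ returns an ordering. Its representation $(B',\omega')$, with errors $\varepsilon'$, satisfies for every $j$*
$$\Big|\log\frac{\omega_j'}{\omega_j}\Big|\le 2M\eta,\qquad \mathbb E\bigg(\frac{\varepsilon_j'}{\sqrt{\omega_j'}}-\frac{\varepsilon_j}{\sqrt{\omega_j}}\bigg)^2\le 8M\eta .$$

So each such representation is close to one of at most $k!$ computable ones, with no condition on edge strengths or eigenvalues. Appendix A gives the proof, together with an example in which the first inequality is sharp up to an absolute constant.

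## 4. Estimation Algorithms

### 4.1. Low-dimensional Problems

Suppose we observe $n$ independent copies of $X\sim N(0,\Sigma)$, with $p\ge2$. Let $x_j\in\mathbb R^n$ hold the observations of $X_j$, and let $\Pi_C$ be the orthogonal projection onto the span of $\{x_\ell:\ell\in C\}$. We use the criterion
$$f_1(j\mid A)=n^{-1}\|(I-\Pi_A)x_j\|^2 .$$
For a level $\alpha\in(0,1)$ and a dimension parameter $d$, set
$$t=\log(3p^2/\alpha),\qquad \delta=2\sqrt{t/n}+(3t+7d)/n,\qquad \lambda=(1+\delta)/(1-\delta).$$
Run Algorithm 1 for every $\pi$, with all $\lambda_r=\lambda$. Retain an output if, within each block, the criterion values at which nodes were appended differ by a factor of at most $\lambda$. The result is a list $\mathcal L$ of at most $k!$ orderings. Computing it requires no knowledge of $\zeta$ or of the error variances.

**Theorem 3.** *Let $(B,\omega)\in\mathcal R(\Sigma)$, and use $f_1$ with $d=p$. If*
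$$n\ \ge\ \frac{576\log(3p^2/\alpha)}{\zeta^2}+\frac{84\,d}{\zeta},\tag{3}$$
*then $\mathcal L$ contains a topological ordering of $\mathcal G(B)$ with probability at least $1-\alpha$.*

The proof is in Appendix B. The length of the list is essentially optimal. In the example from Theorem 1, the $k!$ graphs give the same distribution and have disjoint sets of topological orderings. Any list that covers each of them with probability $1-\alpha$ therefore has expected length at least $(1-\alpha)k!$, however large $n$ is.

Spurious entries disappear in large samples. Fix $\Sigma$, take $\alpha=1/n$ and let $n\to\infty$. Then $\lambda\to1$ and $f_1\to v$, so any ordering whose representation lies outside $\mathcal R(\Sigma)$ is discarded with probability tending to one. With Theorem 3, it follows that $\mathcal L$ recovers exactly the set $\mathcal R(\Sigma)$ with probability tending to one.

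### 4.2. High-dimensional Problems

When in-degrees are at most $q$, with $1\le q<p$, we use the best-subset criterion of Chen et al. (2019),
$$f_2(j\mid A)=\min_{C\subseteq A,\ |C|\le q}f_1(j\mid C).$$

**Theorem 4.** *Let $(B,\omega)\in\mathcal R(\Sigma)$ have in-degrees at most $q$, and use $f_2$ with $d=q\log(ep/q)$. Under (3), the list $\mathcal L$ contains a topological ordering of $\mathcal G(B)$ with probability at least $1-\alpha$.*

The bound involves neither $k$, nor the out-degrees, nor the condition number of $\Sigma$. For $k=1$, Gao, Tai and Aragam (2022) obtained the rate $q\log(p/q)$ under eigenvalue bounds. Daskalakis, Kandiros and Yao (2025) removed those bounds by working directly with regression residuals, as we do, and recover an ordering from $O(\zeta^{-2}q\log(p/q))$ observations. Theorem 4 shows that allowing $k$ unknown variances requires no more data than this.

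## 5. Computational Lower Bounds

One might hope to replace the $k!$ runs by a dynamic program over the $2^k$ sets of blocks, at least when there are few solutions. The next result shows that $\mathcal R(\Sigma)$ can encode arbitrary constraints on a permutation, which rules this out under a standard hypothesis.

A *precedence formula* on $k$ symbols is a conjunction of clauses, each a disjunction of literals $a\prec b$ with $a\ne b$. A permutation satisfies $a\prec b$ if it places $a$ before $b$. By repeating literals, we may assume that each clause has at least two.

**Theorem 5.** *Let $F$ be a precedence formula on $k$ symbols with $L$ occurrences of literals. One can construct in polynomial time a covariance matrix $\Sigma$, with entries in $\{0,\dots,10\}$ and $k$ blocks of size $L+1$, such that $\mathcal R(\Sigma)$ is in bijection with the permutations satisfying $F$.*

For $k\ge2$, one clause can exclude any single permutation. So every set of permutations occurs, as does every cardinality from $0$ to $k!$.

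The exponential time hypothesis (Impagliazzo and Paturi, 2001), in its randomized form, asserts that for some $s>0$ no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{sN})$.

**Corollary 1.** *Deciding whether $\mathcal R(\Sigma)\neq\emptyset$ for rational $\Sigma$ and a given partition is NP-complete. Under the randomized exponential time hypothesis, there is a constant $\kappa>0$ such that no algorithm with running time $(k!)^{\kappa}p^{O(1)}$ finds the member of $\mathcal R(\Sigma)$ for all $\Sigma$ with entries in $\{0,\dots,10\}$ and $|\mathcal R(\Sigma)|=1$.*

The construction needs a way to force one variable to precede another without changing any conditional variance.

**Lemma 3.** *Let $Y$ be a nondegenerate centered Gaussian vector, and let $\psi=\min_\ell\operatorname{var}(Y_\ell\mid Y_{V\setminus\{\ell\}})$. Let $H$ be a DAG on $V$, whose edges we call links, and set*
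$$X_j=Y_j+2\sum_{\ell\to j\text{ in }H}Y_\ell .$$
*In an ordering that is topological for $H$, the vectors $X$ and $Y$ have the same regression residuals. In any other ordering, some residual of $X$ has variance at least $4\psi$.*

*Proof.* If $S$ is ancestral in $H$, then $X_S$ is a unit triangular transformation of $Y_S$, so the two have the same span. If $S$ also contains the $H$-parents of $j$, then $X_j-Y_j$ lies in this span. This proves the first claim.

In any other ordering, let $j$ be the first node that precedes one of its $H$-parents, say $\ell$. The set $S$ of predecessors of $j$ is ancestral in $H$ and omits $\ell$. Thus
$$\operatorname{var}(X_j\mid X_S)=\operatorname{var}(X_j\mid Y_S)\ge\operatorname{var}(X_j\mid Y_{V\setminus\{\ell\}})\ge4\psi .\qquad∎$$

*Proof of Theorem 5.* Let $Y$ consist of $L+1$ independent copies of $N(0,\Gamma)$: one for each occurrence of a literal, and one reference copy. Block $a$ contains the $a$th coordinate of each copy. For a clause $(a_1\prec b_1)\vee\dots\vee(a_s\prec b_s)$, write $(i,a)$ for coordinate $a$ in the copy of the $i$th literal. Add the links
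$$(i,a_i)\to(i+1,b_{i+1}),\qquad i=1,\dots,s,$$
with indices taken modulo $s$. Since $a_i\ne b_i$, the links are vertex-disjoint and form a DAG. Let $\Sigma$ be the covariance matrix of the vector $X$ in Lemma 3. Its entries lie in $\{0,\dots,10\}$.

By (2), $\psi>1$. An ordering that violates a link therefore has an error variance above $4$. But every block contains a node of the reference copy, whose error variance is at most $2$. So an ordering that gives a member of $\mathcal R(\Sigma)$ respects all links.

For an ordering that respects the links, Lemma 3 and (2) show that the error variances are constant on blocks exactly when all copies are ordered by one permutation $\pi$. The residuals, and hence the representation, then depend only on $\pi$. Different $\pi$ give different $\omega$.

It remains to determine which $\pi$ occur. Direct each copy as a chain according to $\pi$. A suitable ordering exists if and only if these chains and the links contain no directed cycle. A cycle must traverse all links of some clause, entering the $i$th copy at $(i,b_i)$ and leaving at $(i,a_i)$. This is possible exactly when $\pi$ places $b_i$ before $a_i$ for every $i$, that is, when $\pi$ violates the clause. ∎

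The proof of Corollary 1, in Appendix C, encodes $N$ Boolean variables in a permutation of $O(N/\log N)$ symbols. Such encodings are familiar from Kim and Gonçalves (2013) and Lokshtanov, Marx and Saurabh (2018). The same appendix uses Lemma 3 to show that knowledge of the partition is essential.

**Proposition 1.** *It is NP-complete to decide whether a rational covariance matrix has a representation with at most two distinct error variances.*

## 6. Discussion

With $k$ known blocks of equal variances, the only information missing from the covariance matrix is the order in which the blocks first appear. Each causal effect therefore has at most $k!$ possible values, and for fixed $k$ all of them can be computed in cubic time.

Lemma 2 does not use linearity. Consider a square-integrable additive noise model $X_j=h_j(X_{\mathrm{pa}(j)})+\varepsilon_j$ with independent centered errors whose variances are constant on blocks. Assume that $h_j(X_{\mathrm{pa}(j)})$ is not almost surely a function of $X_A$ for any ancestral set $A$ that omits a parent of $j$. For ancestral $A$ and $j\notin A$, the criterion of Gao, Ding and Aragam (2020) is
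$$\mathbb E\operatorname{var}(X_j\mid X_A)=\omega_j+\mathbb E\operatorname{var}\big(h_j(X_{\mathrm{pa}(j)})\mid X_A\big).$$
It satisfies (1) with $\delta=0$ and some $\zeta>0$. A block order thus determines a topological ordering, and with it the errors. So at most $k!$ error vectors are compatible with a given $X$ in this nonparametric setting too.

We have shown that the bound is attained for blocks of equal size. The exact maximum for a prescribed partition with unequal block sizes remains open.

## Appendix A. Proof of Theorem 2

For $S\subseteq V$, define
$$g(S)=\log\det\Sigma_{SS}-\sum_{j\in S}\log\omega_j,\qquad g(\emptyset)=0 .$$
Factor $\det\Sigma_{SS}$ into conditional variances along a topological ordering. The factor for $j$ conditions on a subset of the predecessors of $j$, so it is at least $\omega_j$. Thus $g\ge0$. Moreover, for $j\notin S$,
$$\log\{v(j\mid S)/\omega_j\}=g(S\cup\{j\})-g(S).\tag{4}$$

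*The variances.* Define $j_r$ and $P_r$ as in the proof of Lemma 2. We show by induction that $g(A)\le2\eta(M_r-1)$ throughout round $r$, and that $A\supseteq P_r$ at its end.

Let $w$ be the largest $\omega_j$ in block $\pi_r$. At the start of round $r$,
$$v(j_r\mid A)\le v(j_r\mid P_{r-1})=\omega_{j_r}\le w.$$
By (4) and $g\ge0$, every $j$ in this block has
$$v(j\mid A)\ge\omega_je^{-g(A)}\ge w\,e^{-\eta-2\eta(M_{r-1}-1)}=w/\lambda_r .$$
Hence $w\le T_{\pi_r}\le\lambda_rw$. By (4), appending a node of this block, in this or any later round, increases $g$ by at most $\log\lambda_r+\eta=2\eta M_{r-1}$. During round $r$ we therefore have
$$g(A)\le\sum_{s\le r}2\eta M_{s-1}|V_{\pi_s}|=2\eta(M_r-1).$$
If $P_r\setminus A$ is nonempty, its earliest node $j$ has all its predecessors in $A$. Then $v(j\mid A)\le\omega_j\le T_{c(j)}$, so the round continues. This completes the induction.

The algorithm thus returns an ordering whose initial segments $S$ all satisfy $0\le g(S)\le2M\eta$. The first inequality of the theorem follows from (4).

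*The errors.* Let $e_j$ and $e_j'$ be the standardized errors of the two representations. They form two orthonormal bases of the span of $X_1,\dots,X_p$ under the covariance inner product. For an initial segment $S$ of the output, define the unit vectors $e_S=\bigwedge_{j\in S}e_j$ and $e_S'=\bigwedge_{j\in S}e_j'$, with factors in the output order.

By Gram–Schmidt, $e_S'=(\det\Sigma_{SS})^{-1/2}\bigwedge_{j\in S}X_j$. The matrix $(\mathbb E X_ie_j)_{i,j\in S}$ has diagonal entries $\omega_j^{1/2}$ and is triangular after a simultaneous permutation of rows and columns. Hence $\langle e_S',e_S\rangle=e^{-g(S)/2}$, and
$$\|e_S'-e_S\|^2=2-2e^{-g(S)/2}\le g(S)\le2M\eta .$$
Let $j$ be the node following $S$, and put $S^+=S\cup\{j\}$. For any unit vector $z$ we have $\langle e_j,z\rangle=\langle e_{S^+},e_S\wedge z\rangle$, and likewise with primes. Exterior multiplication by $z$ does not increase norms, so
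$$|\langle e_j'-e_j,z\rangle|\le\|e_{S^+}'-e_{S^+}\|+\|e_S'-e_S\|\le2\sqrt{2M\eta}.$$
Maximizing over $z$ gives the second inequality. ∎

*Sharpness of the factor $M$.* Let $m\ge k\ge2$ and $\theta_r=\eta m^{r-1}$. For $r=1,\dots,k-1$, take independent Gaussian Markov chains $(Z_0,\dots,Z_m)$, the $r$th of which has
$$\operatorname{corr}(Z_{i-1},Z_i)^2=1-e^{-i\theta_r}.$$
Put its first $m$ nodes in block $r$ and its last node in block $r+1$. Switching this chain from the forward to the backward direction multiplies the first $m$ error variances by $e^{-\theta_r}$ and the last by $e^{\theta_{r+1}}$. Add an isolated variable of variance $1$ to block $1$.

Direct the odd chains forward and the even chains backward, and scale the variables so that all error variances equal $1$. Reversing every chain gives a second representation. Its log variances on block $r$ equal $(-1)^r\theta_r$, except at the isolated node. Both representations satisfy the hypothesis of Theorem 2 with $\pi=(1,\dots,k)$, as one sees by listing the isolated node and then the chains in turn. Their log variances on block $k$ differ by $m^{k-1}\eta$, while $M=2(m+2)^{k-1}\le2e^2m^{k-1}$. So any representation differs from one of the two by at least $M\eta/(4e^2)$ in log variance.

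## Appendix B. Proof of Theorems 3 and 4

For $q=p-1$ we have $f_2=f_1$ and $q\log(ep/q)\le p$. It therefore suffices to treat $f_2$ with any $d\ge q\log(ep/q)$. Then $d\ge q$, and $V$ has at most $e^d$ subsets of size at most $q$.

By Lemma 1 of Laurent and Massart (2000), each of the events
$$\chi^2_\nu<\nu-2\sqrt{\nu s},\qquad \chi^2_\nu>\nu+2\sqrt{\nu s}+2s$$
has probability at most $e^{-s}$. The second threshold is at most $2\nu+3s$.

*Lower bounds.* Fix $\ell$ and $j\in\mathrm{de}(\ell)$, and let $D=V\setminus\mathrm{de}(\ell)$. Write $x_j=\mu+\xi$, where $\mu$ is a function of the observations of $X_D$ and $\xi\sim N(0,v(j\mid D)I_n)$ is independent of them. For $C\subseteq D$ with $|C|\le q$, let $Q_C$ be the projection onto the span of $\mu$ and $\{x_i:i\in C\}$. Then
$$nf_1(j\mid C)\ge\|(I-Q_C)x_j\|^2=\|\xi\|^2-\|Q_C\xi\|^2 .$$
Given the observations of $X_D$, the ratio $\|Q_C\xi\|^2/v(j\mid D)$ is chi-square with at most $q+1$ degrees of freedom. Apply the lower tail bound to $\|\xi\|^2$ with $s=t$, and the upper tail bound to each $\|Q_C\xi\|^2$ with $s=t+d$. With probability at least $1-2e^{-t}$, all such $C$ satisfy
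$$\frac{f_1(j\mid C)}{v(j\mid D)}\ \ge\ 1-2\sqrt{t/n}-\frac{2(q+1)+3(t+d)}{n}\ \ge\ 1-\delta .\tag{5}$$

*Upper bounds.* The residual sum of squares from regressing $x_j$ on its parents is at most the sum of the squared errors. So, with probability at least $1-e^{-t}$,
$$f_1\big(j\mid\mathrm{pa}(j)\big)\le\big(1+2\sqrt{t/n}+2t/n\big)\,\omega_j\le(1+\delta)\,\omega_j.\tag{6}$$

*Conclusion.* Inequalities (5) and (6) hold for all choices of $\ell$ and $j$ with probability at least $1-3p^2e^{-t}=1-\alpha$. On this event, let $A$ be ancestral and $j\notin A$. If $\mathrm{pa}(j)\subseteq A$, then (6) and (5) with $\ell=j$ give the first line of (1) for $f_2$. Otherwise, (5) with the parent $\ell$ from Lemma 1 gives the second line.

Since $\zeta\le1$, condition (3) makes each of the two summands of $\delta$ at most $\zeta/12$. Hence
$$\lambda^2-1=\frac{4\delta}{(1-\delta)^2}\le\frac{24}{25}\zeta<\zeta .$$
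By Lemma 2, the run for any block order of $\mathcal G(B)$ returns a topological ordering. By the first line of (1), this ordering is retained in $\mathcal L$. ∎

## Appendix C. Proofs of Corollary 1 and Proposition 1

Both decision problems are in NP, with an ordering as the certificate.

*Proof of Corollary 1.* Take a 3-CNF formula on $N\ge2$ variables. Split the variables into $m$ groups of size $b=\lceil\frac12\log_2N\rceil$, padding the last group with variables that unit clauses force to be true. Put $R=2^b\le2\sqrt N$.

Introduce markers $u_0,\dots,u_R$ and selectors $s_1,\dots,s_m$. Say that $s_i$ lies in gap $\gamma$ if $u_{\gamma-1}\prec s_i\prec u_\gamma$, and read this as choosing the $\gamma$th truth assignment for group $i$. The negation of this statement is the disjunction
$$E_{i\gamma}=(s_i\prec u_{\gamma-1})\vee(u_\gamma\prec s_i).$$
Form the precedence formula with the following clauses.

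1. The literals $u_{\gamma-1}\prec u_\gamma$, $u_0\prec s_i$ and $s_i\prec u_R$, for all $\gamma$ and $i$.
2. For each Boolean clause, and each choice of gaps $\gamma_i$ for its at most three groups that falsifies it, the disjunction of the $E_{i\gamma_i}$.
3. For all $i<i'$ and all $\gamma$, the clause $E_{i\gamma}\vee E_{i'\gamma}\vee(s_i\prec s_{i'})$.

The third family fixes the order of selectors that share a gap. So satisfying permutations correspond bijectively to satisfying assignments. The formula has size $N^{O(1)}$ and $k=m+R+1=O(N/\log N)$ symbols. Theorem 5 gives a matrix $\Sigma$ with $p=N^{O(1)}$ and $\log k!=O(N)$ such that $|\mathcal R(\Sigma)|$ is the number of satisfying assignments. This proves NP-hardness.

Suppose that an algorithm as in the statement existed for every $\kappa>0$. Run it up to its time bound and check its output. This decides 3-SAT in time $2^{O(\kappa N)}N^{O(1)}$ under the promise of at most one satisfying assignment. Calabro et al. (2008) proved that if this promise problem has randomized algorithms of running time $O(2^{sN})$ for every $s>0$, then so does 3-SAT. This contradicts the hypothesis. ∎

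*Proof of Proposition 1.* We reduce from the betweenness problem, which is NP-complete (Opatrny, 1979). It asks whether a finite set can be ordered so that, for each of a given collection of triples $(y,x,z)$, the element $x$ lies between $y$ and $z$.

Consider the following covariance matrices for three variables $(a,b,c)$:
$$\Gamma_1=\begin{pmatrix}4&2&1\\2&4&2\\1&2&4\end{pmatrix},\qquad \Gamma_2=\begin{pmatrix}4&2&0\\2&5&2\\0&2&4\end{pmatrix}.$$
For $\Gamma_1$, the successive conditional variances are $4,3,3$ unless $b$ comes last, in which case one of them is $12/5$. For $\Gamma_2$, they are $4,4,3$ unless $b$ comes first, in which case one of them is $5$.

Let $Y$ have the following independent components:

- two variables of variances $3$ and $4$, which receive no links;
- one variable of variance $4$ for each element of the set;
- for each triple $(y,x,z)$, a vector $(a,b,c)$ with covariance $\Gamma_1$ and a vector $(a',b',c')$ with covariance $\Gamma_2$.

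For each triple, add the links
$$x\to b,\quad a\to y,\quad c\to z,\qquad b'\to x,\quad y\to a',\quad z\to c' .$$
The links form a DAG, since each auxiliary node meets only one link. Define $X$ as in Lemma 3. Here $4\psi=48/5>4$.

The error variances $3$ and $4$ occur in every ordering. So an ordering has only two distinct error variances exactly when it respects the links, no $b$ is last in its vector, and no $b'$ is first in its vector. In such an ordering, $x$ precedes one of $y,z$ and follows one of $y,z$, so it lies between them.

Conversely, take an ordering that solves the betweenness instance. Insert each auxiliary node beside the element to which it is linked, on the side that its link requires, keeping each element and its auxiliary nodes consecutive. Then every $b$ and $b'$ is in the middle of its vector, and only the variances $3$ and $4$ occur. ∎
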